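\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\bPhi}{\overline{\Phi}}

\begin{document}

\title{Worst-case tail probabilities for generalized $t$-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how heavy the tail of a moderated $t$-statistic can be when only the mean and variance of the data are specified. For every non-degenerate amount of shrinkage, we find the supremum of the tail probability over all distributions, up to a factor $1+o(1)$, at all thresholds $x\to\infty$ with $x=o(n^{1/2})$. One amount of shrinkage is exceptional. Over all null distributions whose variance is at most the prior variance, the worst-case tail is asymptotically equal to the customary Student tail with $d_0+n-1$ degrees of freedom if and only if the prior degrees of freedom satisfy $d_0=2n+o(n/x)$ and $x=o(n^{1/3})$. No symmetry, smoothness, or moments beyond the second are assumed. Consequences for random variances and for two samples are also given.
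\end{abstract}

\maketitle

\section{Introduction}

When many hypotheses are tested at once, decisions are made far out in the tail of a sampling distribution, and what matters is the relative error of a $p$-value. The shape of the data can change from one test to the next. It is therefore useful to know how large this error can be over a whole class of distributions.

For a fixed distribution the theory is well developed. Shao found the logarithmic asymptotics of the tail of Student's statistic \cite{shao97} and showed that, with three moments, the normal approximation has vanishing relative error at thresholds $x=o(n^{1/6})$ \cite{shao99}. Jing, Shao, and Zhou \cite{jsz} justified a saddlepoint approximation without moment conditions. Gao, Shao, and Shi \cite{gss} obtained skewness-corrected approximations for general self-normalized sums, with errors that depend on higher moments. Uniformity over all distributions is impossible for the ordinary $t$-test: its size over all mean-zero laws is one (cf.\ Bahadur and Savage \cite{bs}).

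Distribution-free results need additional information. One kind is symmetry, considered by Efron \cite{efron}, under which Pinelis \cite{pinelis} proved a bound for self-normalized sums that is asymptotic to the normal tail. Ignatiadis and Roquain \cite{ir} have recently used group invariance to calibrate moderated $t$-tests. Another kind is knowledge of the variance. Delyon \cite{delyon} proved a sub-Gaussian inequality in which the observed sum of squares and the variance have weights $1/3$ and $2/3$, and Bercu and Touati \cite{bt} extended it to other weights. These two papers are the closest to ours. Their bounds hold even for martingales, but they need a deterministic restriction on the normalizer or an enlarged denominator, and they exceed the normal tail by an unbounded factor.

Gerlovina and Hubbard \cite{gh} derive adjusted Edgeworth expansions (AEE) for a family of statistics that connects the standardized mean to the studentized mean and contains the moderated $t$-statistic of Smyth \cite{smyth}. They observe that the two ends of this family are skewed in opposite directions, and that the leading term of the expansion can be anti-conservative in the thicker tail. This suggests a question. How anti-conservative can each member of the family be, and is there one for which the usual approximation is safe for every distribution?

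We answer the first part with an asymptotically exact formula for the worst-case tail. The answer to the second part is yes. Consider the moderated $t$-test with $d_0$ prior degrees of freedom, and take its size over all mean-zero distributions with variance at most the prior variance. If $d_0/n$ stays away from $2$, the size at threshold $x$ exceeds the nominal level by a factor exponential in $x^2$. If $d_0/n\to2$, then
\[
\log\frac{\text{size}}{\text{nominal level}}
=(1+o(1))\left[\frac{x^2}{36}\left(\frac{d_0}{n}-2+\frac{3x^2}{10n}\right)^2+\frac{x^6}{2160\,n^2}\right]+o(1).
\]
Thus for $d_0=2n$ the reference distribution derived from normal theory is the asymptotic upper envelope of all the sampling distributions, for $1\ll x\ll n^{1/3}$.

Section \ref{sec:weight} reduces the family to one parameter, and section \ref{sec:lfd} describes the least favorable distributions. The main theorem is in section \ref{sec:main} and its consequences for tests are in section \ref{sec:results}. Numerical values and a discussion follow. All proofs are in the appendices.

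\section{Shrinkage Weight of a Generalized Statistic}\label{sec:weight}

Let $X_1,\dotsc,X_n$ be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$, and let $s_b^2=n^{-1}\sum(X_i-\bar X)^2$. The generalized one-sample statistic of \cite{gh} is
\[
\hat\theta=n^{\frac12}\bar X\left[A+B(s_b^2-\sigma^2)\right]^{-\frac12},
\]
where $A$ and $B$ may depend on $n$. We assume $0<B\sigma^2<A$, so that the variance estimator is a positive constant plus a positive multiple of $s_b^2$. Along with the variance adjustment $r^2=\sigma^2/A$, introduce the weight $w=B\sigma^2/A\in(0,1)$. Then
\begin{equation}\label{eq:T}
\hat\theta=rT_w,\qquad T_w=\frac{\sqrt n\,\bar X}{\sqrt{(1-w)\sigma^2+ws_b^2}}.
\end{equation}
The zero term of the AEE approximates $P(T_w\ge y)$ by $\bPhi(y)=1-\Phi(y)$.

The main example is the moderated statistic with prior variance $s_0^2>0$ and prior degrees of freedom $d_0>0$. With $\nu=d_0+n-1$, it is given by
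\begin{equation}\label{eq:mod}
\tilde t=\frac{\sqrt n\,\bar X}{\sqrt{(d_0s_0^2+ns_b^2)/\nu}},\qquad
w=\frac{n}{n+d_0s_0^2/\sigma^2},\qquad r^2=\frac{\nu}{n+d_0s_0^2/\sigma^2},
\end{equation}
and it is customarily referred to Student's distribution $t_\nu$. As in \cite{gh}, the hyperparameters are treated as constants.

Our object is
\[
M_n(y;w)=\sup P(T_w\ge y),
\]
the supremum being over all distributions with mean zero and variance $\sigma^2$. It does not depend on $\sigma$. Both excluded endpoints behave badly. At $w=0$ the supremum is of order $y^{-2}$, because one rare large observation suffices to cross the threshold. At $w=1$ it equals one, because the sample can be positive and nearly constant with probability close to one.

The coefficient $k_{3,1}$ computed in \cite{gh} equals $r^3(1-3w)\lambda_3$, where $\lambda_3$ is the skewness of the data. This points to $w=1/3$. It does not bound $M_n$, however, since the supremum includes distributions that vary with $n$ and distributions with no third moment.

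\section{Least Favorable Distributions}\label{sec:lfd}

Take $\sigma=1$ and write $z=y^2/n$. A sample with mean $m>0$ and variance $v$ has $T_w=y$ exactly when
\begin{equation}\label{eq:boundary}
m^2=z(1-w+wv).
\end{equation}
The cost of producing such a sample is measured by relative entropy $\KL$. Its smallest possible value was found by Nishiyama and Sason \cite{ns}. We reprove their result because we need the extremal pair explicitly.

\begin{prop}[\cite{ns}]\label{prop:KL}
If $P$ has mean $0$ and variance $1$, and $Q$ has mean $m>0$ and variance $v>0$, then
\[
\KL(Q\|P)\ge I(m,v):=\int_0^1\frac{(1-\alpha)\,m^2\,d\alpha}{1-\alpha+\alpha v+\alpha(1-\alpha)m^2}.
\]
For every such $m$ and $v$, equality holds for a pair of laws on the same two points.
\end{prop}

Under \eqref{eq:boundary} we have $nI(m,v)=\frac12y^2L(v;w,z)$, where
\begin{equation}\label{eq:L}
L(v;w,z)=\int_0^1\frac{2(1-\alpha)\,d\alpha}{1+(\alpha-w)g+\alpha(1-\alpha)z},\qquad g=\frac{v-1}{1-w+wv}.
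\end{equation}
Define
\[
\Lambda(w,z)=\inf_{v>0}L(v;w,z),\qquad c(w)=\Lambda(w,0).
\]

\begin{prop}\label{prop:Lambda}
Let $0<w_0<1$.
\begin{enumerate}
\item[(a)] $L(\,\cdot\,;w_0,0)$ has a unique minimizer $v(w_0)\in(0,\infty)$, and $0<c(w_0)\le1$. The conditions $c(w_0)=1$, $v(w_0)=1$, and $w_0=1/3$ are equivalent.
\item[(b)] For $(w,z)$ near $(w_0,0)$ with $z\ge0$, the minimizer of $L(\,\cdot\,;w,z)$ exists and is unique. Both it and $\Lambda$ are smooth functions of $(w,z)$.
\item[(c)] As $\tau=3w-1\to0$ and $z\downarrow0$,
\[
\Lambda(w,z)=1-\frac z6+\frac{z^2}{30}-\frac12\Big(\tau+\frac z{15}\Big)^2+O\big(|\tau|^3+z^3\big).
\]
\end{enumerate}
\end{prop}

Appendix \ref{app:prop} contains the proofs of both propositions.

\section{Worst-Case Tail of the Sampling Distribution}\label{sec:main}

From now on $n\to\infty$, and thresholds, weights, and distributions may all depend on $n$. Put
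\[
\kappa(w)=\left(\frac{\max\{v(w),\,1/v(w)\}}{1-w+w\,v(w)}\right)^{1/2},\qquad\text{so that }\kappa(1/3)=1.
\]

\begin{theorem}\label{thm:main}
Let $y\to\infty$, $y=o(n^{1/2})$, and $w\to w_0\in(0,1)$. Then
\begin{equation}\label{eq:main}
M_n(y;w)=\frac{\kappa(w_0)+o(1)}{y\sqrt{2\pi}}\,\exp\left\{-\frac{y^2}{2}\,\Lambda\Big(w,\frac{y^2}{n}\Big)\right\},
\end{equation}
and two-point distributions attain the supremum asymptotically.

The right side of \eqref{eq:main} also bounds $P(T_w\ge y)$ from above for independent mean-zero observations that are not identically distributed, provided that $\sigma^2$ in \eqref{eq:T} is their average variance and $y^2\max_i\operatorname{Var}(X_i)=o(n\sigma^2)$.
\end{theorem}

The argument, given in Appendix \ref{app:thm}, first shows that a distribution can compete for the supremum only if nearly all of its variance comes from jumps of a single size. For $w_0=1/3$ that size is zero, on the relevant scale. We then change measure at an exact saddlepoint of the unknown distribution. Proposition \ref{prop:KL} bounds the cost of this change with no error term, and a Fourier estimate gives the constant.

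\section{Results}\label{sec:results}

\subsection{General case}
We first characterize when the zero term of the AEE is safe for all distributions.

\begin{theorem}\label{thm:normal}
Let $0<w<1$, $y\to\infty$, and $y=o(n^{1/2})$. Then $M_n(y;w)/\bPhi(y)\to1$ if and only if $w=1/3+o(1/y)$ and $y=o(n^{1/4})$. Whenever $w\to1/3$,
\[
\log\frac{M_n(y;w)}{\bPhi(y)}=(1+o(1))\left[\frac{(3w-1)^2y^2}{4}+\frac{y^4}{12n}\right]+o(1).
\]
\end{theorem}

\subsection{Moderated $t$-test}
The term $y^4/(12n)$ above is also the first correction to the normal tail for Student's distribution with $3n$ degrees of freedom. The moderated test with $d_0=2n$ uses $3n-1$ degrees of freedom, so its own reference distribution is accurate over a longer range. Let
\[
\mathcal R_n(x)=\frac{\sup\{P(\tilde t\ge x):\ EX_1=0,\ \operatorname{Var}(X_1)\le s_0^2\}}{P(t_\nu\ge x)}
\]
be the ratio of the size of the one-sided test to its nominal level.

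\begin{theorem}\label{thm:mod}
Let $x\to\infty$ and $x=o(n^{1/2})$. Then $\mathcal R_n(x)\to1$ if and only if
\[
d_0=2n+o(n/x)\qquad\text{and}\qquad x=o(n^{1/3}).
\]
If $d_0/n\to2$, then
\begin{equation}\label{eq:R}
\log\mathcal R_n(x)=(1+o(1))\left[\frac{x^2}{36}\left(\frac{d_0}{n}-2+\frac{3x^2}{10n}\right)^2+\frac{x^6}{2160\,n^2}\right]+o(1).
\end{equation}
If $d_0/n$ stays away from $2$, then $\liminf x^{-2}\log\mathcal R_n(x)>0$.
\end{theorem}

The class of distributions is closed under change of sign, so the upper bound carries over to two-sided tests. In particular, Bonferroni's procedure with $d_0=2n$ has asymptotically valid level whenever the number of tests tends to infinity and its logarithm is $o(n^{2/3})$. Each null feature may have its own distribution, subject only to the variance bound.

\subsection{Random variances and two samples}
In the model of \cite{smyth} the variance is drawn from the prior and may exceed $s_0^2$. On a shorter range of thresholds, normality can be dropped from that model as well. A moderated form of Welch's statistic behaves in the same way.

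\begin{theorem}\label{thm:examples}
\textup{(a)} Let $d_0=2n$ and $d_0s_0^2/\sigma^2\sim\chi^2_{d_0}$. Given $\sigma$, let the observations be i.i.d.\ with mean zero and variance $\sigma^2$. If $x\to\infty$ and $x=o(n^{1/4})$, then, uniformly over the conditional distributions,
\[
P(\tilde t\ge x)\le(1+o(1))\,P(t_\nu\ge x).
\]
\textup{(b)} Consider two independent i.i.d.\ samples with equal means, sizes $n_x,n_y$, positive variances $\sigma_x^2,\sigma_y^2$, and biased sample variances $s_x^2,s_y^2$. If $x\to\infty$ and $x^4=o(\min(n_x,n_y))$, then, uniformly over both distributions,
\[
P\left(\bar X-\bar Y\ge x\sqrt{\frac{2\sigma_x^2+s_x^2}{3n_x}+\frac{2\sigma_y^2+s_y^2}{3n_y}}\,\right)\le(1+o(1))\,\bPhi(x).
\]
\end{theorem}

\section{Illustration}

Let $H(v)=v\log v-v+1$. For $w\ne1/3$, differentiation of \eqref{eq:L0} below shows that $v(w)$ solves $1-w+wv=H(v)/(v-1-\log v)$. Table \ref{tbl} gives some values. With too little shrinkage the least favorable samples have a deflated variance, and with too much they have an inflated one. For comparison, the inequality of \cite{bt} corresponds to the exponent $8/9\approx0.889$ at both $w=1/2$ and $w=1/5$.

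\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
$d_0/n$ & $w$ & $v(w)$ & $c(w)$ & $\kappa(w)$\\ \hline
$1/2$ & $2/3$ & $0.036$ & $0.649$ & $8.8$\\
$1$ & $1/2$ & $0.22$ & $0.896$ & $2.7$\\
$2$ & $1/3$ & $1$ & $1$ & $1$\\
$4$ & $1/5$ & $3.7$ & $0.904$ & $1.5$\\ \hline
\end{tabular}
\medskip
\caption{Constants of Theorem \ref{thm:main} for the moderated statistic with $s_0=\sigma$.}
\label{tbl}
\end{table}

The $o(1)$ terms can be noticeable at ordinary sample sizes. Let $n=100$, $d_0=200$, $s_0=1$, and let the data be fair signs $\pm1$. A sample with $75$ positive signs gives $\tilde t\approx5.21$. The exact tail probability is $2.8\cdot10^{-7}$ and the nominal one is $1.7\cdot10^{-7}$. The ratio is close to the lattice correction $e^{x/\sqrt n}$, which tends to one in our range.

\section{Discussion}

The standardized mean is unreliable when a rare large value appears in the sample, and the studentized mean is unreliable when such a value fails to appear. Any fixed mixture of the two denominators protects against both events well enough to give a tail of Gaussian type. Only the mixture with weight $1/3$ recovers the standard normal exponent, and it then recovers the tail probability itself. Unlike an Edgeworth correction, this protection needs no estimates of higher cumulants.

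It does need information about the variance: a bound in Theorem \ref{thm:mod}, or a correct prior in Theorem \ref{thm:examples}(a). A loose bound costs power. Also, $d_0=2n$ is a choice made for robustness and will generally differ from the empirical Bayes estimate of $d_0$. We have not treated estimated hyperparameters, fixed thresholds, or thresholds of order $n^{1/2}$, and our compactness argument gives no rate for the $o(1)$ terms.

\appendix

\section{Proofs of Propositions}\label{app:prop}

By Taylor's formula,
\begin{equation}\label{eq:H}
H(v)=v\log v-v+1=(v-1)^2\int_0^1\frac{(1-\alpha)\,d\alpha}{1-\alpha+\alpha v},\qquad v\ge0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:KL}]
We may assume that $Q$ has a density $f$ with respect to $P$. The mixture $(1-\alpha)P+\alpha Q$ has mean $\alpha m$ and variance $1-\alpha+\alpha v+\alpha(1-\alpha)m^2$. Since $m=\int(X-\alpha m)(f-1)\,dP$, the Cauchy--Schwarz inequality under the mixture gives
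\[
m^2\le\big[1-\alpha+\alpha v+\alpha(1-\alpha)m^2\big]\int\frac{(f-1)^2}{1-\alpha+\alpha f}\,dP .
\]
The bound follows from $\KL(Q\|P)=\int H(f)\,dP$ and \eqref{eq:H}. On a two-point space all centered functions are proportional, so equality holds there.

To construct the pair, set $\lambda_3=(v+m^2-1)/m$ and let $P$ be the mean-zero law on the roots $x_-<0<x_+$ of
\begin{equation}\label{eq:two}
X^2=1+\lambda_3X.
\end{equation}
It has variance one. The numbers $1+mx_\pm$ have product $v$ and sum $1+v+m^2$, so they are positive. Hence $dQ=(1+mX)\,dP$ is a probability law, and it has mean $m$ and variance $1+\lambda_3m-m^2=v$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Lambda}]
The map $v\mapsto g$ in \eqref{eq:L} is an increasing diffeomorphism onto an interval, and $L$ has a positive second derivative in $g$. Any stationary point is therefore the unique minimizer. By \eqref{eq:H},
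\begin{equation}\label{eq:L0}
L(v;w,0)=\frac{2(1-w+wv)H(v)}{(v-1)^2},\qquad L(1;w,0)=1,\qquad \partial_vL(1;w,0)=w-\frac13.
\end{equation}
For $0<w<1$ this function is positive and tends to infinity as $v\to\infty$, while its derivative tends to $-\infty$ as $v\downarrow0$. This proves (a). Part (b) follows from the implicit function theorem.

For (c), write $\langle\cdot\rangle$ for the average with density $2(1-\alpha)$ on $[0,1]$. Then $\langle\alpha\rangle=\frac13$ and
\[
\langle\alpha(1-\alpha)\rangle=\tfrac16,\quad
\langle(\alpha-\tfrac13)^2\rangle=\tfrac1{18},\quad
\langle(\alpha-\tfrac13)\alpha(1-\alpha)\rangle=\tfrac1{90},\quad
\langle\alpha^2(1-\alpha)^2\rangle=\tfrac1{30}.
\]
Expanding the integrand in \eqref{eq:L} gives
\[
L=1-\frac z6+\frac{z^2}{30}+\frac g3\Big(\tau+\frac z{15}\Big)+\frac{g^2}{18}+O\big(|g|^3+|\tau|^3+z^3\big).
\]
By (b), the minimizer satisfies $g=O(|\tau|+z)$. Minimizing the quadratic in $g$ gives (c).
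\end{proof}

\section{Proofs of Theorems}\label{app:thm}

We use the following result of Graham and Vaaler \cite{gv}. For every $h'>0$ there is a continuous integrable function $F$ on $\mathbb R$ such that
\begin{equation}\label{eq:GV}
F(q)\ge e^{-q}\mathbf 1_{\{q\ge0\}},\qquad \int F=\frac{h'}{1-e^{-h'}},\qquad
\int F(q)e^{-\mathrm i\omega q}\,dq=0\ \text{ for }|\omega|\ge\frac{2\pi}{h'}.
\end{equation}
Truncation and tilting by a concave quadratic, used in Steps 1 and 3 below, are standard for self-normalized sums \cite{shao97,jsz}. The inequality $\psi\ge0$ in Step 2 is Delyon's \cite{delyon} when $w_0=1/3$.

Take $\sigma=1$ and $z=y^2/n$, and put
\[
u=\frac{y}{\sqrt{1+wz}},\quad \xi_i=\frac{uX_i}{\sqrt n},\quad S=\sum\xi_i,\quad V=\sum\xi_i^2,\quad D=\Big(1-w+\frac{wV}{u^2}\Big)^{1/2}.
\]
Then $u\sim y$. Since $1-w+ws_b^2=D^2-w\bar X^2$,
\begin{equation}\label{eq:event}
\mathcal E:=\{T_w\ge y\}=\{\sqrt n\,\bar X\ge uD\}=\{S\ge u^2D\}.
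\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
We treat the general independent case. With $e_i=E\xi_i^2$, the assumptions give $\sum e_i=u^2$ and $\max e_i\to0$. It suffices to show that every sequence of admissible distributions has a subsequence along which the bound holds. Write
\[
c=c(w_0),\qquad v_*=v(w_0),\qquad d_*=(1-w_0+w_0v_*)^{1/2},\qquad a=\frac{v_*-1}{d_*}.
\]
Call an event \emph{negligible} if its probability is eventually at most $e^{-c'u^2/2}$ for some fixed $c'>c$. The right side of \eqref{eq:main} is $e^{-(c+o(1))u^2/2}$, so finitely many such events can be discarded.

\medskip
\emph{Step 1: large denominators.}
Fix a constant $R$ with $R\ge e^{4/w}$ for all large $n$. Let $N=\#\{i:\xi_i>R\}$ and $S'=\sum\xi_i\mathbf 1_{\{\xi_i\le R\}}$. We have $S\le S'+\sqrt{NV}$ and $V\le u^2D^2/w$. Thus on $\mathcal E\cap\{D\ge4R\}$ either $N>wu^2/4$ or $S'\ge2Ru^2$.

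Since $EN\le u^2/R^2$, we have $Ee^{8N/w}\le\exp(e^{8/w}EN)\le e^{u^2}$. Since $e^q\le1+q+q^2$ for $q\le1$ and the truncated variables have non-positive means, also $Ee^{S'/R}\le e^{u^2}$. By Markov's inequality each of the two alternatives has probability at most $e^{-u^2}$. As $c\le1$, the event $\mathcal E\cap\{D\ge4R\}$ is negligible.

\medskip
\emph{Step 2: the competing distributions.}
Pass to a subsequence along which the probability measures $u^{-2}\sum E[\xi_i^2;\xi_i\in\cdot\,]$ converge weakly on $[-\infty,\infty]$ to a probability measure $\mu$. For $t,b>0$, the function
\[
k_{t,b}(\xi)=\big(e^{t\xi-b\xi^2}-1-t\xi\big)/\xi^2
\]
and its first derivatives in $t$ and $b$ extend to jointly continuous functions with $\xi\in[-\infty,\infty]$. We have $Ee^{t\xi_i-b\xi_i^2}=1+E\xi_i^2k_{t,b}(\xi_i)=1+O(e_i)$. Therefore
\[
K_n(t,b):=u^{-2}\log Ee^{tS-bV}\longrightarrow K(t,b):=\int k_{t,b}\,d\mu
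\]
locally uniformly, together with first derivatives. For $d>0$ put
\[
K^d(t,b)=K(t,b)-td+b(d^2-1+w_0)/w_0.
\]
Call $d$ \emph{critical} if $K^d(t,b)\ge-c/2$ for all $t,b>0$. On $\mathcal E$ we have $tS-bV\ge u^2[tD-b(D^2-1+w)/w]$. So if $d$ is not critical, Markov's inequality shows that the part of $\mathcal E$ on which $D$ lies in a small fixed neighborhood of $d$ is negligible.

To identify the critical values, let
\[
\psi(q)=1+q+\frac{(1-w_0)q^2}{2c}-\exp\Big(q-\frac{w_0q^2}{2c}\Big).
\]
With $v=\exp(q-w_0q^2/(2c))$ and $\rho=1-w_0+w_0v$, direct substitution gives
\[
\psi(q)=\left[H(v)-\frac{c(v-1)^2}{2\rho}\right]+\frac{\rho}{2c}\left(q-\frac{c(v-1)}{\rho}\right)^2.
\]
By \eqref{eq:L0} and Proposition \ref{prop:Lambda}(a), the first bracket is non-negative and vanishes only for $v\in\{1,v_*\}$. Moreover, $\psi(q)/q^2$ has the limit $(1-w_0)/(2c)>0$ at $\pm\infty$. Its limit at $0$ is $(1-c)/(2c)$, which vanishes only if $v_*=1$. Hence $\psi(q)/q^2\ge0$ on $[-\infty,\infty]$, and any zero satisfies
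\begin{equation}\label{eq:zero}
q=c(v_*-1)/d_*^2,\qquad \exp\big(q-w_0q^2/(2c)\big)=v_*.
\end{equation}

Now choose $t=c/d$ and $b=w_0c/(2d^2)$. Then
\[
K^d(t,b)=-\frac c2-\int\frac{\psi(t\xi)}{\xi^2}\,\mu(d\xi).
\]
If $d$ is critical, the integral vanishes and $(t,b)$ minimizes $K^d$. By \eqref{eq:zero}, $\mu$ is then the point mass at $d(v_*-1)/d_*^2$, and $\partial_bK(t,b)=-v_*$. The equation $\partial_bK^d=0$ forces $d=d_*$.

For large $n$, the values of $D$ left after Step 1 lie in the compact interval $[\frac12\sqrt{1-w_0},4R]$. If no value is critical, a finite covering shows that $\mathcal E$ is negligible, and we are done. We may therefore assume that
\begin{equation}\label{eq:limit}
\mu=\delta_a,\qquad \nabla K^{d_*}(t_*,b_*)=0,\qquad\text{where } t_*=\frac c{d_*},\quad b_*=\frac{w_0c}{2d_*^2},
\end{equation}
and that $\mathcal E\cap\{|D-d_*|\ge\varepsilon\}$ is negligible for every $\varepsilon>0$. By the definition of $a$ and by \eqref{eq:zero},
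\begin{equation}\label{eq:beta}
\beta:=t_*-b_*a=\frac{c(d_*^2+1)}{2d_*^3}>0,\qquad a\beta=\log v_*.
\end{equation}

\medskip
\emph{Step 3: an exact saddlepoint.}
Let $\ell_w(t,b)=wt^2/(4b)+b(1-w)/w$. With $d=wt/(2b)$,
\begin{equation}\label{eq:ell}
\nabla\ell_w=\Big(d,\,-\frac{d^2-1+w}{w}\Big),\qquad
tD-\frac{b(D^2-1+w)}w=\ell_w-\frac bw(D-d)^2.
\end{equation}
By \eqref{eq:limit}, $K-\ell_{w_0}$ is stationary at $(t_*,b_*)$. Its Hessian there is
\[
\mathsf H=v_*\begin{pmatrix}1\\-a\end{pmatrix}\begin{pmatrix}1\\-a\end{pmatrix}^{\!\top}
-\frac{w_0}{2b_*}\begin{pmatrix}1\\-t_*/b_*\end{pmatrix}\begin{pmatrix}1\\-t_*/b_*\end{pmatrix}^{\!\top},
\]
which is invertible because $\beta\ne0$. Hence, for each sufficiently small closed disc centered at $(t_*,b_*)$, the map $\mathrm{Id}-\mathsf H^{-1}\nabla(K_n-\ell_w)$ sends the disc into itself for all large $n$. Brouwer's theorem gives points $(t,b)\to(t_*,b_*)$ at which $\nabla K_n=\nabla\ell_w$. From here on $(t,b)$ denotes these points, and $d=wt/(2b)\to d_*$.

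Let $\eta_i=t\xi_i-b\xi_i^2$, and let $\tP$ have density proportional to $\exp\sum\eta_i$ with respect to $P$. The observations remain independent under $\tP$, and the stationarity equations read
\begin{equation}\label{eq:saddle}
\tE S=u^2d,\qquad \tE D^2=d^2.
\end{equation}
By \eqref{eq:ell},
\begin{equation}\label{eq:G}
G:=tS-bV-u^2\ell_w(t,b)=t(S-u^2D)-\frac bw\,u^2(D-d)^2.
\end{equation}
Since $\ell_w$ is homogeneous of degree one and $\nabla K_n=\nabla\ell_w$, we have $\tE G=0$. Therefore $d\tP/dP=e^{J+G}$ with $J=\KL(\tP\|P)$.

Let $\bar P$ and $\bar Q$ be the averages over $i$ of the laws of $X_i$ under $P$ and under $\tP$. Then $\bar P$ has mean $0$ and variance $1$. By \eqref{eq:saddle}, the mean $m>0$ and variance $v>0$ of $\bar Q$ satisfy $nm^2=u^2(1-w+wv+wm^2)$, which is \eqref{eq:boundary}. Additivity and joint convexity of relative entropy, followed by Proposition \ref{prop:KL}, give
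\begin{equation}\label{eq:J}
J\ge n\,\KL(\bar Q\|\bar P)\ge nI(m,v)\ge\tfrac12y^2\Lambda(w,z).
\end{equation}

\medskip
\emph{Step 4: a local bound.}
Let $h=|\log v_*|$. From $E\xi_i=0$ we get $|\tE\eta_i|+\tE\eta_i^2=O(e_i)$. For $\omega$ in a bounded set it follows that
\[
|\tE e^{\mathrm i\omega\eta_i}|^2=1-2\tE(1-\cos\omega\eta_i)+O(\omega^2e_i^2).
\]
Write $\varphi(q)=(1-\cos q)/q^2$, with $\varphi(0)=1/2$. The sum $u^{-2}\omega^{-2}\sum\tE(1-\cos\omega\eta_i)$ equals
\[
(1+o(1))\,u^{-2}\sum E\big[\xi_i^2\,(t-b\xi_i)^2\varphi(\omega\eta_i)e^{\eta_i}\big].
\]
The factor multiplying $\xi_i^2$ is jointly continuous in $(\omega,t,b,\xi_i)$, including at $\xi_i=\pm\infty$. By \eqref{eq:limit} and \eqref{eq:beta}, the expression tends to $v_*\beta^2\varphi(\omega h)$, uniformly for bounded $\omega$. Consequently
\[
|\tE e^{\mathrm i\omega G}|\le\exp\big\{-u^2\omega^2\,[v_*\beta^2\varphi(\omega h)+o(1)]\big\}.
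\]

Fix $h'>h$. On $|\omega|\le2\pi/h'$ the function $\varphi(\omega h)$ is bounded away from zero. By dominated convergence in the variable $u\omega$, the integral of $|\tE e^{\mathrm i\omega G}|$ over this interval is at most $(1+o(1))\sqrt{2\pi}/(u\beta\sqrt{v_*})$. The function $F$ in \eqref{eq:GV} is non-negative, so its Fourier transform is bounded by $\int F$. Fourier inversion gives, uniformly in $\gamma\in\mathbb R$,
\[
\tE F(G-\gamma)\le\frac{h'}{1-e^{-h'}}\cdot\frac{1+o(1)}{u\beta\sqrt{2\pi v_*}}.
\]
If $v_*\ne1$, then $h/\beta=|v_*-1|/d_*$, and so $h/[(1-e^{-h})\beta\sqrt{v_*}]=\kappa(w_0)$. If $v_*=1$, then $h=0$ and $\beta=\kappa(w_0)=1$. Letting $h'\downarrow h$, we obtain in both cases
\begin{equation}\label{eq:local}
\sup_\gamma\tE\big[e^{-(G-\gamma)};G\ge\gamma\big]\le\frac{\kappa(w_0)+o(1)}{u\sqrt{2\pi}}.
\end{equation}

Split the indices into two groups, each with $\sum e_i=(\frac12+o(1))u^2$. For each group the measure defined in Step 2 tends to $\frac12\delta_a$. The same argument therefore bounds the left side of \eqref{eq:local} by $O(1/u)$ when $G$ is replaced by the sum of the $\eta_i$ over either group.

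\medskip
\emph{Step 5: curvature of the boundary.}
By \eqref{eq:G}, $G$ can be negative on $\mathcal E$. We show that this does not affect the leading term. Put
\[
\Delta=V-\tE V=\frac{u^2(D^2-d^2)}w,\qquad W=\Delta-\frac a\beta G=\sum(\zeta_i-\tE\zeta_i),\qquad \zeta_i=\xi_i^2-\frac a\beta\eta_i.
\]
As a polynomial in $\xi_i$, $\zeta_i$ converges to $(t_*/\beta)\xi_i(\xi_i-a)$. Let $\lambda_0=b_*\beta/(2t_*)$. Then $(\zeta_i/\xi_i)^2e^{\lambda_0|\zeta_i|+\eta_i}$ converges uniformly to a continuous function of $\xi_i$ that vanishes at $a$ and at $\pm\infty$. Since $\mu=\delta_a$,
\[
\sum\tE\,\zeta_i^2e^{\lambda_0|\zeta_i|}=\varepsilon_nu^2,\qquad\varepsilon_n\to0.
\]
Write $W=W_1+W_2$ according to the two groups. The inequality $e^q-1-q\le q^2e^{|q|}$ gives
\begin{equation}\label{eq:W}
\tE W_k^2\le\varepsilon_nu^2,\qquad \tE e^{\lambda W_k}\le e^{\lambda^2\varepsilon_nu^2}\qquad(|\lambda|\le\lambda_0,\ k=1,2).
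\end{equation}

Let $\mathcal E'=\mathcal E\cap\{|D-d|\le\varepsilon\}$, where $\varepsilon\in(0,1)$ is fixed. By Step 2, $\mathcal E\setminus\mathcal E'$ is negligible. The constants below do not depend on $\varepsilon$. On $\mathcal E'\cap\{G<0\}$, equation \eqref{eq:G} gives $|G|\le Cu^2(D-d)^2$, while $u^2|D-d|\le C|\Delta|$. Hence $|G|\le C^2\varepsilon|\Delta|$, and for small $\varepsilon$ this implies $|W|\ge|\Delta|/2$. So on this event, for a constant $C_1$,
\begin{equation}\label{eq:curv}
|G|\le C_1\varepsilon^2u^2,\qquad |G|\le C_1W^2/u^2.
\end{equation}
We take $\varepsilon$ small enough that also $6C_1\varepsilon\le\lambda_0$.

For $\gamma>0$ let $\mathcal E_\gamma=\mathcal E'\cap\{-\gamma-1\le G<-\gamma\}$. By \eqref{eq:curv}, on $\mathcal E_\gamma$ we have $|W_k|\ge\frac u2\sqrt{\gamma/C_1}$ for some $k$. Condition on group $k$ and apply the last statement of Step 4 to the other group. This yields
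\[
\tE\big[e^{-G};\mathcal E_\gamma\big]\le\frac{C_2e^{\gamma}}u\sum_{k=1}^2\tP\Big(|W_k|\ge\frac u2\sqrt{\gamma/C_1}\Big).
\]
For fixed $\gamma$ these probabilities tend to zero, by \eqref{eq:W} and Chebyshev's inequality. The event $\mathcal E_\gamma$ is empty unless $\gamma\le C_1\varepsilon^2u^2$, and in that range $\lambda=6\sqrt{C_1\gamma}/u\le\lambda_0$. With this $\lambda$, \eqref{eq:W} bounds each probability by $2\exp(-3\gamma+36C_1\varepsilon_n\gamma)$, which is at most $2e^{-2\gamma}$ for large $n$.

Fix $\gamma_0>0$ and sum over $\gamma=\gamma_0,\gamma_0+1,\dotsc$. Dominated convergence gives
\[
\tE[e^{-G};\mathcal E',G<-\gamma_0]=o(1/u).
\]
Together with \eqref{eq:J} and \eqref{eq:local}, this shows that
\[
P(\mathcal E')=e^{-J}\,\tE[e^{-G};\mathcal E']\le e^{-y^2\Lambda(w,z)/2}\ \frac{e^{\gamma_0}\kappa(w_0)+o(1)}{u\sqrt{2\pi}}.
\]
Since $u\sim y$ and $\gamma_0$ is arbitrary, the upper bound follows.
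\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
For later use we first allow $w\to w_0\in[0,1]$ and take any sequence $v\to v_0\in(0,\infty)$. Define $m>0$ by \eqref{eq:boundary}, so that $m\to0$. Let $P,Q$ be the two-point pair from the proof of Proposition \ref{prop:KL}, with masses $p<p'$ at $x_+$, and let $N$ count the observations equal to $x_+$.

By \eqref{eq:two}, $D^2=1+w\lambda_3\bar X$. The function $\bar X/(1+w\lambda_3\bar X)^{1/2}$ is increasing on $[x_-,x_+]$ and equals $u/\sqrt n$ at $\bar X=m$. Thus $\mathcal E=\{N\ge np'\}$.

The ratios $p'/p$ and $(1-p')/(1-p)$ have product $v$ and sum $1+v+m^2$, so they tend to $\max(v_0,1)$ and $\min(v_0,1)$. Hence
\[
h_n:=\log\frac{p'(1-p)}{p(1-p')}\longrightarrow|\log v_0|.
\]
Let $\Sigma^2=np'(1-p')$. From $p'-p=m\sqrt{p(1-p)}$ we get
\[
\Sigma(1-e^{-h_n})=\sqrt n\,m\,e^{-h_n/2}=y\sqrt{1-w+wv}\;e^{-h_n/2}\longrightarrow\infty.
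\]
In particular $\Sigma\to\infty$ and $h_n\Sigma\to\infty$. Stirling's formula gives $Q(N=k)\sim(\Sigma\sqrt{2\pi})^{-1}$ uniformly for $0\le k-np'\le\sqrt{\Sigma/h_n}=o(\Sigma)$. Also
\[
P(N=k)=e^{-nI(m,v)-h_n(k-np')}\,Q(N=k).
\]
Summing the geometric series over this range, we find
\begin{equation}\label{eq:lower}
M_n(y;w)\ge(1+o(1))\,\frac{e^{h_n/2-h_n(\lceil np'\rceil-np')}}{y\sqrt{2\pi(1-w+wv)}}\ e^{-y^2L(v;w,z)/2}.
\end{equation}

Now let $0<w_0<1$, and let $v_n\to v_*=v(w_0)$ be the minimizer of $L(\,\cdot\,;w,z)$. If $v_*=1$, take $v=v_n$. Then $h_n\to0$, and \eqref{eq:lower} is the required bound.

If $v_*\ne1$, we perturb $v_n$ to make $np'$ an integer. Since $p'(1-p')=vp(1-p)=v/(\lambda_3^2+4)$,
\[
\frac{\Sigma^2}{y^2}=\frac{v(1-w+wv)}{(v+m^2-1)^2+4m^2}.
\]
Near $v_*$ this function of $v$ converges, with its derivative, to $v(1-w_0+w_0v)/(v-1)^2$. The derivative of the limit is positive on $(0,1)$ and negative on $(1,\infty)$. As $v$ runs over $[v_n,v_n+y^{-3/2}]$, the quantity $\Sigma^2$ therefore changes by an amount of order $y^{1/2}$. The continuous function $np'$ changes by at least as much, so it is an integer at some $v$ in this interval. At that point $y^2[L(v;w,z)-\Lambda(w,z)]=O(1/y)$, because $v_n$ is stationary. Since $e^{h_n}\to\max(v_*,1/v_*)$, \eqref{eq:lower} again gives the required bound.
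\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:normal}]
Suppose that $w\to w_0\in[0,1]\setminus\{1/3\}$ along a subsequence. By \eqref{eq:L0} there is a fixed $v$ with $L(v;w_0,0)<1$. Then \eqref{eq:lower} gives, along that subsequence,
\begin{equation}\label{eq:away}
\liminf y^{-2}\log M_n(y;w)>-\tfrac12,
\end{equation}
and so $M_n(y;w)/\bPhi(y)\to\infty$. If instead $w\to1/3$, Proposition \ref{prop:Lambda}(c) gives $1-\Lambda=(1+o(1))(\tau^2/2+z/6)$, and the stated formula follows from Theorem \ref{thm:main}. Both terms in its bracket are non-negative, which proves the equivalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
Multiplying the data by a constant greater than one increases any positive value of $\tilde t$. The supremum can therefore be restricted to $\sigma=s_0$. By \eqref{eq:mod} it equals $M_n(y;w)$ with $w=n/(\nu+1)$ and $y^2=x^2(\nu+1)/\nu$. In particular $y\sim x$ and $x^2/\nu=wz$.

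Let $f_\nu$ be the density of $t_\nu$. The derivative of $-f_\nu(x)(1+x^2/\nu)/x$ is $f_\nu(x)(1+x^{-2})$, and $f_\nu(0)\to(2\pi)^{-1/2}$. Hence
\begin{equation}\label{eq:student}
P(t_\nu\ge x)\sim\frac{(1+x^2/\nu)^{-(\nu+1)/2}}{x\sqrt{2\pi}}\sim\frac1{y\sqrt{2\pi}}\exp\left\{-\frac{y^2}2\,\frac{\log(1+wz)}{wz}\right\}.
\end{equation}
If $d_0/n$ stays away from $2$, every limit point of $w$ differs from $1/3$, and the last assertion follows from \eqref{eq:away} and \eqref{eq:student}.

Let $d_0/n\to2$, so that $\tau=(2n-d_0)/(n+d_0)\to0$. We have
\[
\frac{\log(1+wz)}{wz}=1-\frac z6-\frac{\tau z}6+\frac{z^2}{27}+O\big(|\tau|^3+z^3\big).
\]
Subtracting the expansion in Proposition \ref{prop:Lambda}(c) cancels the linear term and leaves
\[
\frac{\log(1+wz)}{wz}-\Lambda(w,z)=\frac12\Big(\tau-\frac z{10}\Big)^2+\frac{z^2}{1080}+O\big(|\tau|^3+z^3\big).
\]
The quadratic form is positive definite. Dropping the remainder, replacing $\tau$ by $(2-d_0/n)/3$, and replacing $z$ by $x^2/n$ therefore change the right side only by a factor $1+o(1)$. Theorem \ref{thm:main} and \eqref{eq:student} now give \eqref{eq:R}. The bracket in \eqref{eq:R} tends to zero exactly when $x^3/n\to0$ and $x(d_0/n-2)\to0$. Together with the previous case, applied to subsequences, this proves the equivalence.
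\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:examples}]
(a) Let $\chi=d_0s_0^2/\sigma^2$ and $Z=|\chi-2n|/\sqrt n$. The standard chi-square bound gives $P(Z>q)\le2e^{-q^2/16}$ for $0\le q<2\sqrt n$. Thus $P(Z>4x)=o(\bPhi(x))$.

Given $\sigma$, the event $\{\tilde t\ge x\}$ is $\{T_w\ge y\}$ with $w=n/(n+\chi)$ and $y^2=x^2(n+\chi)/(3n-1)$. Uniformly on $\{Z\le4x\}$,
\[
y\sim x,\qquad (3w-1)y=O(x^2/\sqrt n)\to0,\qquad |y^2-x^2|\le(1+Z)x^2/\sqrt n.
\]
Theorem \ref{thm:normal} holds along every such sequence, and hence uniformly. The conditional probability is therefore at most $(1+o(1))\bPhi(x)\exp\{(1+Z)x^2/\sqrt n\}$. By the tail bound for $Z$, the expectation of the last factor over $\{Z\le4x\}$ tends to one. Finally, $P(t_\nu\ge x)\sim\bPhi(x)$ by \eqref{eq:student}.

(b) We may assume that both means are zero. Put $n_0=\min(n_x,n_y)$. Consider independent mean-zero variables $Z_i$, none of which carries more than a fraction $1/n_0$ of the total variance. There are then at least $n_0$ of them. Let $u\to\infty$ with $u=o(n_0^{1/4})$. For the corresponding $y$ and $z$ we have $y^2\Lambda(1/3,z)=u^2+o(1)$, so \eqref{eq:event} and the second part of Theorem \ref{thm:main} give
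\begin{equation}\label{eq:array}
P\Big(\sum Z_i\ge u\Big[\tfrac13\sum(Z_i^2+2EZ_i^2)\Big]^{1/2}\Big)\le(1+o(1))\,\bPhi(u).
\end{equation}

Let $D_x^2=(2\sigma_x^2+\overline{X^2})/(3n_x)$ and define $D_y^2$ likewise. Apply \eqref{eq:array} with $u=2x$ to each sample and to its negative. Outside an event of probability $o(\bPhi(x))$ we then have $|\bar X|\le2xD_x$ and $|\bar Y|\le2xD_y$. In that case the expression under the square root in (b) equals
\[
D_x^2+D_y^2-\frac{\bar X^2}{3n_x}-\frac{\bar Y^2}{3n_y}\ \ge\ (D_x^2+D_y^2)\Big(1-\frac{4x^2}{3n_0}\Big).
\]
Now apply \eqref{eq:array} to the variables $X_i/n_x$ and $-Y_j/n_y$ together, with $u=x(1-4x^2/(3n_0))^{1/2}$. Since $\bPhi(u)\sim\bPhi(x)$, the claim follows.
\end{proof}

\end{document}
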